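# Being Cautious on Many States at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is unsure of its rewards can be made cautious by drawing $N$ reward models and planning against the $k$ worst. Mohammedalamen et al. (2025) found that this produces far more caution when the models are ranked on one novel image than when they are ranked on a whole dataset. We ask how many more models the second regime needs in order to catch up. With $m$ independent novel images, the least $M$ for which $1$-of-$M$ on the dataset is always as pessimistic as $1$-of-$N$ on each image is

$$(1+o(1))\;e^{-\gamma_E}\Big(1-\frac1N\Big)\sqrt{2\pi m}\,\big(Ne^{-1+1/N}\big)^m$$

as $m\to\infty$, where $\gamma_E$ is Euler's constant. We prove the corresponding formula for every $k<N$ and extend it to positively dependent beliefs and continuing MDPs. Below the threshold, there are tasks where one regime always asks for help and the other never does. The main step is a sampling theorem: up to a factor $1+o(1)$, we find how many uniform points of $[0,1]^m$ are needed to select one whose every coordinate has exactly the $k$-of-$N$ distribution.

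## 1 Introduction

A deployed agent rarely meets just one unfamiliar situation. A delivery robot may encounter a flooded path, a new kind of gate, and an unleashed dog on the same route. If it considers each hazard separately, it may stop at all three. If it considers the route as a whole, it may find that none of its models is pessimistic about all three, and stop at none.

The experiments of Mohammedalamen et al. (2025) show this effect. They train reward models on handwritten digits and run $k$-of-$N$ counterfactual regret minimization (CFR; Chen and Bowling, 2012) on novel images. In their *single-image regime*, the $1$-of-$20$ policy asks for help on 89% of fashion images. In their *all-images regime*, it does so on 29%. Their guarantee for continuing Markov decision processes (MDPs) is of the second kind, since it ranks each model by one total return.

The obvious remedy is to draw more models. Our goal is to find the exchange rate between the two regimes. We make three contributions:

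1. For one image, we characterize when $K$-of-$M$ is at least as cautious as $k$-of-$N$. The ratio $k/N$ does not decide this.
2. We find the sharp number of samples needed to select a point with prescribed $k$-of-$N$ marginals.
3. We deduce the exchange rate for $m$ images, with its exponent, polynomial factor, and leading constant. One bound covers all independent or associated beliefs.

Section 2 gives an example and discusses earlier work. Section 3 states the problem, and Section 4 illustrates the answer. Section 5 contains the theorems, whose proofs are in Appendix B. Sections 6 and 7 discuss limitations and impact.

## 2 A Motivating Example

An agent sees one of $m$ equally likely novel images. It can ask for help and receive $0.25$, or act and receive an unknown reward. Under its belief, the rewards for acting on the different images are independent fair coins with values $0$ and $1$.

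On a single image, the $1$-of-$20$ value of acting is $2^{-20}$, so the agent asks for help.

On all images together, each model is scored by its average reward. The standard maximal inequality for bounded variables shows that the worst of twenty averages has expectation at least

$$\frac12-\sqrt{\frac{\log 20}{2m}}.$$

This exceeds $0.25$ once $m\ge24$. By symmetry and concavity, the robust policy then never asks for help, although its uncertainty about each image is unchanged.

Declining one gamble while accepting many copies of it is an old theme (Samuelson, 1963). How much additional pessimism reverses the acceptance? Choosing one of $N$ models separately on each image amounts to choosing among $N^m$ combinations, which suggests $M=N^m$. The analogous product rule is standard for conditional value at risk (CVaR; Xin and Shapiro, 2012; Iancu et al., 2015). For $k$-of-$N$ it turns out to be exponentially wasteful.

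Large-deviation theory answers the question for one fixed reward distribution (Bahadur and Rao, 1960). A learned belief, however, may give each image a different distribution, scale, and weight. We seek one $M$ that works for all of them. Appendix A discusses further related work.

## 3 Being Cautious on Many States

**Beliefs and Returns.** We consider a finite MDP with known transitions, an initial distribution, and a discount factor $\gamma\in[0,1)$. A *belief* is a distribution over reward functions $r$ with values in $[-U,U]$. The normalized return of a stationary policy $\pi$ is

$$v(\pi;r)=\sum_s d^\pi(s)\,r^\pi(s),$$

where $d^\pi$ is the discounted state distribution and $r^\pi(s)$ is the expected one-step reward at $s$. We write $r_s$ for the vector of rewards on transitions out of $s$. Logarithms are natural.

**The $k$-of-$N$ Measure.** For an integrable random variable $X$, let $\rho_{k,N}(X)$ be the expected average of the $k$ smallest among $N$ independent copies of $X$. This functional is concave, positively homogeneous, and continuous in $L^1$, and it commutes with adding constants. In terms of the quantile function of $X$,

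$$\rho_{k,N}(X)=\int_0^1F_X^{-1}(u)\,w_{k,N}(u)\,du,\qquad w_{k,N}(u)=\frac Nk\,\mathbb P[\mathrm{Bin}(N-1,u)\le k-1].$$

Here $w_{k,N}$ is the density of a uniformly chosen member of the $k$ smallest among $N$ uniform variables.

Throughout, we fix $1\le k<N$ and put

$$w=w_{k,N},\qquad \ell=\log w,\qquad D=\int_0^1w\ell,\qquad \sigma^2=\int_0^1w(\ell-D)^2 .$$

Both $D$ and $\sigma$ are positive. When $k=1$, the variable $-\log(1-u)$ is exponential with rate $N$ under $w$, so

$$D=\log N-1+\frac1N,\qquad \sigma=1-\frac1N .$$

**Two Regimes.** A *help task* has $m$ images, drawn independently of the agent's actions with fixed positive probabilities. One action, *help*, has a known reward $c$. A *single-image* policy maximizes $\rho_{k,N}(r^\pi(s))$ at each image $s$. An *all-images* policy with parameters $1\le K\le M$ maximizes $\rho_{K,M}(v(\pi;r))$.

**Covering.** We say that $K$-of-$M$ *covers* $k$-of-$N$ on $m$ images if

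$$\rho_{K,M}(X_1+\dots+X_m)\le\rho_{k,N}(X_1)+\dots+\rho_{k,N}(X_m)\tag{1}$$

for all independent bounded $X_1,\dots,X_m$. In any MDP with at most $m$ uncertain states, whose reward vectors are independent, covering gives

$$\rho_{K,M}(v(\pi;r))\le\sum_s d^\pi(s)\,\rho_{k,N}(r^\pi(s))\quad\text{for every }\pi.\tag{2}$$

In particular, if help is single-image optimal on every image, then always asking for help is all-images optimal.

**Selection.** A *selection rule* sees $M$ independent uniform points of $[0,1]^m$ and chooses $K$ of them, possibly at random. Its *output* is a uniformly chosen member of those $K$. A density $q$ on $[0,1]$ is *selectable* if some rule has an output whose every coordinate has density $q$. The coordinates may be dependent. Randomizing between rules shows that the selectable densities form a convex set.

**The Threshold.** Let $H_n=1+\frac12+\dots+\frac1n$. We will show that, for large $m$, both covering and the selectability of $w$ are decided by

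$$\Delta=H_M-H_K+1-mD-\log\big(\sigma\sqrt{2\pi m}\big).\tag{3}$$

## 4 Worked Examples

**Asking for Help.** The table shows the cost of covering $1$-of-$20$ by $1$-of-$M$. The middle column is a rigorous lower bound at each $m$. The last column evaluates the asymptotic formula and is not a finite-$m$ bound.

| Independent images $m$ | Necessary $M$ | Asymptotic formula |
|---|---|---|
| 4 | $>3.5\times10^{3}$ | $9.6\times10^{3}$ |
| 10 | $>7.6\times10^{8}$ | $3.2\times10^{9}$ |
| 26 | $>1.2\times10^{23}$ | $8.6\times10^{23}$ |

Mohammedalamen et al. train 2,000 networks per experiment. Drawing that many on every CFR iteration would cover at most three independent images.

**Gaussian Beliefs.** The exponential cost also arises for ordinary beliefs. For Gaussian $X$,

$$\rho_{k,N}(X)=\mathbb EX-\mu_{k,N}\,\mathrm{sd}(X),\qquad\text{with }\mu_{k,N}^2\le2\log(N/k).$$

Let the $X_i$ be jointly Gaussian with correlation matrix $\Sigma$. Define $1/m_{\rm eff}$ as the minimum of $y^\top\Sigma y$ over probability vectors $y$. Then (1) holds for all nonnegative rescalings of the $X_i$ exactly when $\mu_{K,M}^2\ge m_{\rm eff}\,\mu_{k,N}^2$. For $1$-of-$20$ this requires $\log(M/K)\ge1.74\,m_{\rm eff}$. The worst-case exponent for independent images is $D\approx2.05$.

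## 5 $k$-of-$N$ Caution for Many States

We begin with a routine consequence of minimax duality and Pinsker's inequality, which explains the direction of the experimental gap.

**Lemma 1.** *For every MDP and belief there is a reward function $\tilde r$ such that every maximizer of $\rho_{k,N}(v(\pi;r))$ also maximizes $v(\pi;\tilde r)$, and $y\cdot\tilde r\ge\rho_{k,N}(y\cdot r)$ for every vector $y$. If the vectors $r_s$ are independent, then also*

$$\sum_s\|\tilde r_s-\mathbb E r_s\|_\infty^2\le2U^2\log(N/k).$$

Suppose an all-images $k$-of-$N$ policy asks for help at $s$. Then every action at $s$ has reward at most $c$ under $\tilde r$, so help is single-image optimal at $s$ too. Under independence, the lemma also limits the total pessimism by a quantity that does not grow with the number of states.

For one image, covering has an exact description.

**Theorem 1.** *$K$-of-$M$ covers $k$-of-$N$ on one image if and only if*

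$$M/K\ge N/k\qquad\text{and}\qquad M-K\ge N-k .$$

Thus a smaller ratio need not mean more caution. For example, neither of $1$-of-$3$ and $5$-of-$10$ covers the other.

For many images, the key is to reproduce the single-image adversary's marginals while choosing only whole models.

**Theorem 2.** *For every $\eta>0$ there is $m_0=m_0(k,N,\eta)$ such that, for all $m\ge m_0$ and all $1\le K\le M$, the density $w$ is selectable if $\Delta\ge\eta$ and is not selectable if $\Delta\le-\eta$.*

The proof first ranks points by their likelihood under $w^{\otimes m}$. This gives marginals within order $1/m$ of $w$. When $\Delta>0$, the error moves them further from uniform in relative entropy. It can therefore be cancelled by a second rule, used with probability of order $1/m$, whose target is exponentially cheaper to sample.

Recall that random variables are *associated* if any two bounded nondecreasing functions of them have nonnegative covariance. Independent variables are associated, and so are nondecreasing functions of associated variables. We can now state the exchange rate.

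**Theorem 3.** *For every $\eta>0$ there is $m_0=m_0(k,N,\eta)$ such that the following hold for all $1\le K\le M$.*

*(a) If $m\ge m_0$ and $\Delta\ge\eta$, then $K$-of-$M$ covers $k$-of-$N$ on $m$ images. Moreover, (1) holds for all bounded associated variables.*

*(b) If $m\ge m_0$ and $\Delta\le-\eta$, then it does not cover. There is a two-action help task with $m$ equally likely images and i.i.d. rewards in which the unique single-image policy always asks for help and the unique all-images policy never does.*

*(c) The conclusion of (b) holds for every $m\ge1$ if $M/K<e^{mD}$.*

Since $H_M=\log M+\gamma_E+o(1)$, the least $M$ for which $1$-of-$M$ covers $k$-of-$N$ is

$$\boxed{M^*(m)=(1+o(1))\;e^{-\gamma_E}\,\sigma\sqrt{2\pi m}\;e^{mD}.}$$

Part (a) gives (2) for every MDP with at most $m$ uncertain states and associated rewards. The task in (b) is a continuing MDP for every $\gamma$. The threshold is therefore the same at every discount factor.

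## 6 Conclusions and Future Work

Sharing one worst case among independent novel states multiplies the required number of models by about $e^D$ per state. For $1$-of-$N$, this factor is $Ne^{-1+1/N}$. Positive association never makes the worst case harder.

Three limitations remain. First, some condition on dependence is necessary: if $X_2=-X_1$ is nonconstant, then (1) fails for every $M$.

Second, covering compares values. It does not force the policies to agree image by image when some uncertain images are worth acting on. A large accepted risk can determine the ranking almost alone, leaving a much smaller risk to be judged by its mean.

Third, the leading constant is asymptotic in $m$ with $k$ and $N$ fixed. The exact threshold for fixed $m\ge2$ remains open, as does the right notion of $m_{\rm eff}$ beyond Gaussian beliefs.

## 7 Broader Impact

A robustness setting validated on isolated novel inputs may give little protection when one policy is optimized over many of them. Reports of cautious behavior should therefore say which states shared a ranking of the models. Our guarantees are relative to the agent's belief and do not certify that the belief is accurate.

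## A Related Work

In **decision theory**, the two regimes correspond to narrow and broad framing. It is known that independent background risk weakens aversion to small gambles (Barberis et al., 2006). Mu et al. (2024) characterize the monotone statistics that are additive over independent risks. We quantify how far the parameters of a nonadditive one must move to compensate.

In **risk-averse planning**, Xin and Shapiro (2012) and Iancu et al. (2015) compare static and nested risk measures. Benyamine et al. (2026) characterize the law-invariant measures of epistemic risk that admit dynamic programming. Our comparison uses additivity and independence, which lower the exponent from $\log(N/k)$ to $D$.

In **best-of-$N$ sampling**, the quantity $\log N-1+1/N$ is a familiar relative-entropy bound (Beirami et al., 2024). Yang et al. (2024) relate exponentially large $N$ to exponential tilting for a fixed memoryless model and additive reward. The exponent $mD$ is to be expected from that work. After a change of sign, Theorem 3 gives the sharp number of whole-sequence samples needed to match blockwise selection (Mudgal et al., 2024) for all independent additive block rewards.

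In **information theory**, selecting a codeword with approximately prescribed empirical statistics is the covering step of empirical coordination (Cuff et al., 2010). A $\frac12\log m$ correction appears in lossy coding with a fixed distortion measure (Zhang et al., 1997). Reproducing the full joint law is more expensive (see Chatterjee and Diaconis, 2018; Block and Polyanskiy, 2023). Since the output has density at most $M/K$, matching $w^{\otimes m}$ requires $M/K\ge e^{mD+\Omega(\sqrt m)}$ for small total-variation error, and $M/K\ge(N/k)^m$ for no error.

Our **techniques** include the tilting method of Bahadur and Rao (1960) and a conditional-density calculation in the style of Diaconis and Freedman (1988). Given these, the negative halves of Theorems 2 and 3 are classical in method. To our knowledge, the matching positive halves, with exact marginals and no loss in the constant, are new. Theorem 1 uses a sign-change argument of the kind in Karlin and Novikoff (1963).

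## B $k$-of-$N$ Caution for Many States

This appendix proves the results of Section 5. We use three facts that follow directly from the formula for $w$:

$$(1-u)^{N-1}\le w(u)\le w(0)=N/k,\qquad w(1)=0,\qquad w'(u)=-\beta_{k,N}\,u^{k-1}(1-u)^{N-k-1},\tag{4}$$

where $\beta_{k,N}>0$.

### B.1 Equal Parameters and a Single Image

**Proof of Lemma 1.** Consider any randomized rule that chooses $k$ of $N$ independent reward functions and outputs a uniformly chosen one of them. Let $\mathcal R$ be the closure of the set of mean outputs of such rules. It is compact and convex. For each $y$, the rule that keeps the $k$ smallest values of $y\cdot r$ shows that

$$\rho_{k,N}(y\cdot r)=\min_{r'\in\mathcal R}y\cdot r'.$$

The return is bilinear in the reward function and the discounted transition frequencies. These frequencies form a polytope as $\pi$ varies. The minimax theorem gives $\tilde r\in\mathcal R$ to which every maximin policy is a best response. This proves the first two claims.

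The output of any rule has density at most $N/k$ relative to the belief, so its relative entropy is at most $\log(N/k)$. If the belief is a product over states, the relative entropies $D_s$ of the marginals therefore satisfy $\sum_sD_s\le\log(N/k)$. By Pinsker's inequality, each coordinate of the mean of $r_s$ moves by at most $2U\sqrt{D_s/2}$. Square, sum over $s$, and pass to the closure. ∎

**Proof of Theorem 1.** Let $g(u)=\int_0^uw_{k,N}$ and $G(u)=\int_0^uw_{K,M}$. For bounded $X\ge0$,

$$\rho_{k,N}(X)=\int_0^\infty\big(1-g(F_X(x))\big)\,dx.$$

Hence $G\ge g$ implies covering, and Bernoulli variables give the converse.

Suppose $G\ge g$. Comparing derivatives at $0$ gives $M/K\ge N/k$. As $u\to1$, the functions $1-g$ and $1-G$ vanish to orders $N-k+1$ and $M-K+1$, so $M-K\ge N-k$.

Conversely, assume both conditions and put $\psi=G-g$. Then $\psi(0)=\psi(1)=\psi'(1)=0$ and $\psi'(0)\ge0$. By (4), $\psi''(u)<0$ exactly when

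$$\frac{\beta_{K,M}}{\beta_{k,N}}\,u^{K-k}(1-u)^{(M-K)-(N-k)}>1 .$$

The left side is log-concave if $K\ge k$ and decreasing otherwise, so the solutions form an interval, possibly empty. Thus $\psi$ is convex on $[0,u_1]$, concave on $[u_1,u_2]$, and convex on $[u_2,1]$ for some $u_1\le u_2$. The boundary conditions give $\psi\ge0$ on the outer intervals, and concavity gives it on the middle one. ∎

### B.2 Ranking by Likelihood

From now on, $C$ and $c_0$ denote positive constants depending only on $k,N$, whose values may change between occurrences. All asymptotic statements are uniform in $K$ and $M$.

Define the *score* of $u\in[0,1)^m$ by

$$S(u)=\sum_{i=1}^m\big(\ell(u_i)-D\big).$$

Let $p_m$ be its density when the coordinates are independent with density $w$. When the coordinates are uniform, its density is $e^{-mD-s}p_m(s)$. Put

$$a=\frac1{\sigma\sqrt{2\pi m}},\qquad b=ae^{-mD},\qquad L=\frac MK,\qquad W=w_{K,M}.$$

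We quote the following local limit theorem.

**Proposition 1** (Feller, 1971, Section XVI.2, Theorem 2). *Let $Y_1,Y_2,\dots$ be i.i.d. with mean zero, variance $\sigma^2>0$, and finite fourth moment. Suppose some power of the modulus of their characteristic function is integrable. For large $m$, the variable $(Y_1+\dots+Y_m)/(\sigma\sqrt m)$ has density*

$$\frac{e^{-z^2/2}}{\sqrt{2\pi}}\Big(1+\frac{\mathbb EY_1^3}{6\sigma^3\sqrt m}(z^3-3z)\Big)+O(1/m),$$

*uniformly in $z$.*

**Lemma 2.** *For large $m$, $j\in\{m-1,m\}$, and all real $s$,*

$$1-\frac{C(1+s^2)}m\le\frac{p_j(s)}a\le1+\frac Cm .$$

*Proof.* All moments of $\ell$ under $w$ are finite, because $w$ is bounded. A change of variables and (4) give

$$\int p_1^{1+1/N}=\int_0^1w\,\big(w^2/|w'|\big)^{1/N}\,du<\infty .$$

By the Hausdorff–Young inequality, the characteristic function lies in $L^{N+1}$. Hence Proposition 1 applies.

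With $z=s/(\sigma\sqrt m)$ and $y=\min(|z|,1)$, it yields

$$\big|p_m(s)/a-e^{-z^2/2}\big|\le\frac{Cy}{\sqrt m}+\frac Cm\le\frac{y^2}3+\frac{C'}m .$$

Since $1-z^2/2\le e^{-z^2/2}\le1-y^2/3$, the claim follows for $j=m$. Replacing $m$ by $m-1$ changes $a$ by a factor $1+O(1/m)$. ∎

The *score rule* chooses the $K$ points of highest score. Let $\hat S$ be the score of its output, and let $q_0$ be the common density of the output's coordinates.

**Lemma 3.** *Suppose $m$ is large and $|\Delta|\le2$. Write $q_0=w(1+h/m)$. Then*

$$-C(1+\ell^2)\le h\le C,\qquad\int wh=0,\qquad\int wh\ell=\mathbb E\hat S=\Delta+o(1).$$

*Proof.* Since $0\le\log L-(H_M-H_K)\le1$, definition (3) gives

$$e^{-3}\le Lb\le e^2.\tag{5}$$

*Step 1: a bound on $W$.* From $M-1$ Bernoulli($t$) trials, form $2K$ disjoint groups of size $\lfloor(M-1)/(2K)\rfloor\ge L/4$. If there are at most $K-1$ successes, more than $K$ groups contain none. Markov's inequality gives

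$$W(t)\le2L(1-t)^{L/4}.\tag{6}$$

*Step 2: the output density.* Let $T(s)$ be the probability that a uniform point has score at least $s$. Integrating Lemma 2 against $e^{-t}$ over $t\ge s$ gives

$$be^{-s}\Big(1-\frac{C(1+s^2)}m\Big)\le T(s)\le be^{-s}\Big(1+\frac Cm\Big).\tag{7}$$

A point is chosen when at most $K-1$ others beat it, so the output has density $W(T(S(u)))$. Put $J(s)=be^{-s}W(T(s))$. Then $\hat S$ has density $J(s)p_m(s)/a$. Integrating out all coordinates but one gives

$$\frac{q_0(u)}{w(u)}=\int J(s)\,\frac{p_{m-1}(s-\ell(u)+D)}a\,ds.\tag{8}$$

*Step 3: $J(s)\le Ce^{-|s|}$.* By (5) and (6),

$$J(s)\le Ce^{-s}(1-T(s))^{L/4}.$$

This settles $s\ge0$. For $-m^{1/4}\le s<0$, (7) gives $T(s)\ge be^{-s}/2$, so

$$J(s)\le C\exp\big(|s|-c_0e^{|s|}\big)\le Ce^{-|s|}.$$

For $s<-m^{1/4}$, note that $\int w^{-1/N}\le N$ by (4). Markov's inequality applied to $e^{-S/N}$ gives $1-T(s)\le C^me^{s/N}$. Since $L/8\ge2N$ for large $m$,

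$$(1-T(s))^{L/4}\le\big(1-T(-m^{1/4})\big)^{L/8}(1-T(s))^{2N}\le\exp\big(-c_0e^{m^{1/4}}\big)\,C^{2Nm}e^{2s}\le e^{2s}.$$

This settles the last range.

*Step 4: the marginal.* We have $\int Jp_m/a=1$, so Lemma 2 and Step 3 give $\int J=1+O(1/m)$. Substituting Lemma 2 into (8) now gives

$$1-\frac{C(1+\ell^2)}m\le\frac{q_0}w\le1+\frac Cm .$$

These are the bounds on $h$. Both $q_0$ and $w$ are densities, so $\int wh=0$. Also $\mathbb E\hat S=m\int q_0(\ell-D)=\int wh\ell$.

*Step 5: the mean score.* The variable $T(\hat S)$ is a uniformly chosen member of the $K$ smallest among $M$ uniform variables. The $j$th smallest has expected logarithm $H_{j-1}-H_M$. Hence

$$\mathbb E\log T(\hat S)=\frac1K\sum_{j=1}^K(H_{j-1}-H_M)=H_K-1-H_M.$$

Let $Z=\hat S+\log T(\hat S)-\log b$. By (7), $Z=O(m^{-1/2})$ on the event $|\hat S|\le m^{1/4}$. By Step 3, this event has probability $1-o(1)$, and $\mathbb E\hat S^2\le C$.

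By (6), the density of $LT(\hat S)$ is at most $2e^{-x/4}$. Together with (5), this gives $\mathbb EZ^2\le C$. Cauchy–Schwarz on the complementary event now shows that $\mathbb EZ=o(1)$. Therefore

$$\mathbb E\hat S=\log b+H_M-H_K+1+o(1)=\Delta+o(1).\qquad∎$$

### B.3 Making the Marginals Exact

The next lemma selects exact marginals when the exponent leaves room to spare.

**Lemma 4.** *Fix $B\ge1$ and $0<\delta\le D$. For $m$ large in terms of $k,N,B,\delta$, and $M/K\ge e^{mD}$, every density $q$ with*

$$w/2\le q\le B\qquad\text{and}\qquad\int q\log q\le D-\delta$$

*is selectable.*

*Proof.* In this proof, constants may also depend on $B$ and $\delta$. Form $K$ disjoint groups of $n=\lfloor M/K\rfloor$ points. It suffices to choose one point with the required marginals from each group. We use rejection sampling with a fallback.

*The fallback.* Reserve $N$ points, and take the one whose largest coordinate is smallest. For each $i$, its joint density satisfies

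$$N\big(1-(\max\nolimits_ju_j)^m\big)^{N-1}\le Nm^{N-1}(1-u_i)^{N-1}.$$

By (4), its coordinates have a common density $f\le2Nm^{N-1}q$. Set

$$\Lambda=4mBe^{m(D-\delta/2)},\qquad\phi=(1-1/\Lambda)^{n-N}.$$

The ratio $(n-N)/\Lambda$ grows at least exponentially in $m$. So for large $m$ we have $\phi\le1/2$ and $\phi f\le q/m^2$.

*The target.* Draw $m-1$ independent coordinates from $q$, conditioned on

$$\sum_{i=1}^{m-1}\log q(u_i)\le(m-1)(D-\delta/2).$$

Since $q\le B$, we have $\int q|\log q|^4\le C$. Markov's inequality for the fourth moment shows that the excluded event has probability at most $C/m^2$. The conditioned vector therefore has density at most $2e^{m(D-\delta/2)}$, and its common marginal $q'$ satisfies $q'\le(1+C/m^2)q$.

Define

$$q''=m\,\frac{q-\phi f}{1-\phi}-(m-1)q'.$$

This function integrates to one and is at most $2mB$. For large $m$ it is nonnegative, because

$$q''\ge\big[m(1-m^{-2})-(m-1)(1+Cm^{-2})\big]q\ge0 .$$

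Insert an independent draw from $q''$ at a uniformly random position of the conditioned vector. The result has a joint density $\nu\le\Lambda$ on $[0,1]^m$. Each of its marginals is

$$\frac{q''+(m-1)q'}m=\frac{q-\phi f}{1-\phi}.$$

*The rule.* Inspect the $n-N$ unreserved points in turn, accepting $u$ with probability $\nu(u)/\Lambda$. Output the first accepted point, or the fallback if there is none. The fallback is used with probability exactly $\phi$, independently of the reserved points. Otherwise the output has density $\nu$. Each coordinate of the output thus has density $q$. ∎

**Proof of Theorem 2.** We may assume $\eta\le1$. For fixed $K$ and large $m$, the quantity $\Delta$ is below $-2$ at $M=K$. It increases to infinity with $M$, in steps of at most one.

*Suppose $\Delta\le-\eta$.* Increase $M$, if necessary, until $-2\le\Delta\le-\eta$. This cannot decrease $\mathbb E\hat S$, and Lemma 3 makes the new value negative for large $m$. So for the original $M$ as well,

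$$\mathbb E\hat S<0.\tag{9}$$

No rule has a larger expected score than the score rule. An output with marginals $w$ would have expected score zero. Hence $w$ is not selectable.

*Suppose $\Delta\ge\eta$.* By ignoring points, we may assume $\eta\le\Delta\le2$. For large $m$, Lemma 3 gives $\int wh\ell\ge\eta/2$, $h\le C$, and $\int wh^2\le C$.

For a constant $\tau\in(0,1]$, put

$$q_1=w(1-\tau h).$$

If $\tau$ is small, then $q_1$ is a density and $q_1\ge w/2$. Since $w\ell^2$ is bounded, $q_1\le B$ for some $B=B(k,N)$. Using $\log(1-x)\le-x$ and $\int wh=0$,

$$\int q_1\log q_1=\int q_1\ell+\int q_1\log(1-\tau h)\le D-\tau\int wh\ell+\tau^2\int wh^2 .$$

Fix $\tau$, depending only on $k,N,\eta$, so small that the right side is at most $D-\tau\eta/4$. By (5), $M/K\ge e^{mD}$ for large $m$, so Lemma 4 shows that $q_1$ is selectable.

The density $q_0=w(1+h/m)$ is selectable by definition, and

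$$\frac{\tau m}{1+\tau m}\,q_0+\frac1{1+\tau m}\,q_1=w .$$

Convexity completes the proof. ∎

### B.4 The Exchange Rate

For dependent beliefs we quote one more result.

**Proposition 2** (Denuit et al., 2001). *Let $X_1,\dots,X_m$ be bounded and associated, and let $X_1',\dots,X_m'$ be independent with the same marginals. Then $\mathbb E\varphi(\sum_iX_i)\le\mathbb E\varphi(\sum_iX_i')$ for every concave $\varphi:\mathbb R\to\mathbb R$.*

**Proof of Theorem 3.** *(a)* First let the $X_i$ be independent. Applying $u\mapsto\sum_iF_{X_i}^{-1}(u_i)$ to $M$ independent uniform points generates $M$ independent copies of $\sum_iX_i$. The average of the $K$ smallest copies is at most the average of the $K$ copies chosen by the rule of Theorem 2. Taking expectations,

$$\rho_{K,M}\Big(\sum_iX_i\Big)\le\sum_i\int_0^1F_{X_i}^{-1}\,w=\sum_i\rho_{k,N}(X_i).$$

Now let the $X_i$ be associated. The average of the $K$ smallest among $M$ numbers is concave in each number. Replace the $M$ copies of $\sum_iX_i$ by copies of $\sum_iX_i'$, one at a time. Proposition 2 gives $\rho_{K,M}(\sum_iX_i)\le\rho_{K,M}(\sum_iX_i')$, and the independent case applies.

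*(b) and (c).* Under the hypothesis of (b), we have (9). Under the hypothesis of (c), the output of the score rule has density at most $L$. Jensen's inequality then gives

$$\mathbb E\hat S\le\log\mathbb Ee^{\hat S}\le\log\big(Le^{-mD}\big)<0,$$

so (9) holds again.

Let $V_1,\dots,V_m$ be independent and uniform, and put $X_i=-\ell(V_i)$. Since $-\ell$ is increasing, $\rho_{k,N}(X_i)=-D$. On the other hand,

$$\rho_{K,M}\Big(\frac1m\sum_iX_i\Big)=-D-\frac{\mathbb E\hat S}m>-D .$$

The $X_i$ are integrable and bounded below. By $L^1$ continuity, the strict inequality between the two risk values survives truncating them at a high enough level. After also rescaling them into $[-U,U]$, choose $c$ with

$$\rho_{k,N}(X_1)<c<\rho_{K,M}\Big(\frac1m\sum_iX_i\Big).$$

This violates (1).

Consider the help task with equally likely images in which acting on image $i$ pays $X_i$ and help pays $c$. Acting with probability $y$ has single-image value $c+y(\rho_{k,N}(X_1)-c)$, which is uniquely maximized at $y=0$.

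Acting with probabilities $y_1,\dots,y_m$ has all-images value $c+\Phi(y)$, where

$$\Phi(y)=\rho_{K,M}\Big(\frac1m\sum_iy_i(X_i-c)\Big).$$

The function $\Phi$ is symmetric, concave, and positively homogeneous. Hence $\Phi(y)\le\bar y\,\Phi(\mathbf 1)$, where $\bar y$ is the mean of the $y_i$. Since $\Phi(\mathbf 1)>0$, the unique maximizer is $y=\mathbf 1$, which never asks for help. ∎
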